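# Inconsistency Thresholds and Real-Time Error Detection for Large Incomplete Pairwise Comparison Matrices with Bounded Errors

Claude

*Autonomous unpublished manuscript*

Abstract – **The inconsistency of an incomplete pairwise comparison matrix is measured by the least Perron eigenvalue of its completions. We derive asymptotic thresholds both for this eigenvalue and for its increase after a new answer, assuming bounded logarithmic errors. For independent, identically distributed symmetric errors on any connected graph, the expected eigenvalue is given by an explicit formula. The error of the formula is bounded, and it tends to zero when the harmonic mean of the degrees grows. This determines Saaty's random index asymptotically for every connected pattern of $m$ comparisons among $n$ objects with $m/n\to\infty$. Next, let the questions be chosen by any adaptive rule, and suppose that, given the past, each multiplicative error has the same mean as its reciprocal. If $m/n\to\infty$, a computable normalization of the jump of the eigenvalue recovers the size of the error of the last answer, at all but a vanishing expected fraction of the steps. Neither the weights nor the error distribution need be known. For connected patterns, the condition $m/n\to\infty$ is necessary.**

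Keywords – **Multi-attribute decision making, incomplete pairwise comparison matrix, random index, inconsistency monitoring**

## I. INTRODUCTION

A pairwise comparison matrix $\mathbf A=[a_{ij}]$ of order $n$ records a decision maker's estimates of the ratios $w_i/w_j$ of unknown positive weights. Its entries are positive and satisfy $a_{ji}=1/a_{ij}$. Saaty [15] measures its inconsistency by $CI=(\lambda(\mathbf A)-n)/(n-1)$, where $\lambda(\cdot)$ denotes the Perron eigenvalue. The matrix is accepted if $CI$ is at most one tenth of the *random index* $RI$. This is the mean of $CI$ when the entries above the diagonal are independent and uniform on $\{1/9,\dots,1/2,1,2,\dots,9\}$.

In an incomplete matrix [13], the known entries form a graph $G=(V,E)$ with $n$ vertices and $m$ edges. Following [16], put

$$\lambda^*=\min\{\lambda(\hat{\mathbf A}) : \hat{\mathbf A}\text{ is a pairwise comparison matrix completing }\mathbf A\}.\tag{1}$$

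Bozóki, Fülöp and Rónyai [6,7] proved that the minimum is always attained, and that the minimizer is unique exactly when $G$ is connected. Since $\lambda^*$ cannot decrease as answers are added, they proposed watching it for misprints. They left open which levels and which increases should cause a warning [6, Section IV, Question 3].

The first half of this question has been studied by simulation; see [4] for complete matrices and [9] for a survey. Let $RI(G)=(\mathbb E\lambda^*-n)/(n-1)$. For randomly placed missing entries, Ágoston and Csató [2] proposed the approximation

$$RI_{\rm lin}(n,m)=\frac{m-n+1}{\binom{n-1}{2}}\,RI(K_n).\tag{2}$$

They later found that, for $n\le6$, the random index is strongly but not perfectly associated with the spectral radius of $G$. They suggested that another graph parameter might fit better [3]. For the second half, examples of monitoring appear in [2], and in [5] for a different index. Linear least squares has the classical theory of recursive residuals [8]. To our knowledge, neither a formula for $RI(G)$ on general graphs nor a statistical guarantee for the jumps of (1) has been proved.

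This paper answers both halves for large matrices with bounded errors. Theorem 1 shows that the parameter governing $RI(G)$ is the largest eigenvalue of $\mathbf J+\kappa\mathbf B$. Here $\mathbf J$ is the all-ones matrix, $\mathbf B$ is the adjacency matrix, and $\kappa\approx1.7546$. The theorem also gives the next term and the fluctuations when the degrees are large. It follows that, for the same $n$ and $m$, the graph with the smaller spectral radius can have a random index about $1.88$ times as large.

Theorem 2 justifies the following rule when the errors are balanced in the sense of (5) below and $m/n\to\infty$. Let $u,v$ be the right and left Perron vectors of the current optimal completion, with $\sum_i u_iv_i=1$. To detect an answer $a_{ij}$ that is wrong by a factor greater than $s>1$, give a warning if

$$\lambda^*_{\rm new}-\lambda^*_{\rm old}>\left(s+\frac1s-2\right)\sqrt{u_iv_iu_jv_j}.\tag{3}$$

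The questions may be chosen in any way, even in response to earlier answers.

## II. METHODOLOGY

### Error models

Write the known entries as

$$a_{ij}=\frac{w_i}{w_j}e^{y_{ij}},\qquad y_{ji}=-y_{ij},\qquad |y_{ij}|\le L,\tag{4}$$

where $L>0$ is fixed. A diagonal similarity changes neither $\lambda^*$ nor the products $u_iv_i$. We therefore take all $w_i=1$ in the proofs.

In the *fixed model*, $G$ is given, and the errors $y_{ij}$, $i<j$, are independent copies of a symmetric random variable $y$ that is not almost surely zero. Put

$$\mu=\mathbb E\cosh y,\qquad \kappa=\mu-1,\qquad \nu=\mathbb E\sinh^2y,\qquad \tau=\operatorname{Var}(\cosh y).$$

Saaty's random matrices have equal weights and $\mu\approx2.7546$, $\nu\approx7.8982$, $\tau\approx1.3102$. We use the notation $RI(G)$ for the other laws too.

In the *adaptive model*, $\mathcal F_t$ denotes the history after $t$ answers. The $t$-th question is an $\mathcal F_{t-1}$-measurable pair $(i_t,j_t)$ that has not been compared before. Its error $y_t=y_{i_tj_t}$ is $\mathcal F_t$-measurable and satisfies

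$$|y_t|\le L,\qquad \mathbb E[\sinh y_t\mid\mathcal F_{t-1}]=0.\tag{5}$$

Conditionally symmetric bounded errors satisfy (5). They need not be independent or identically distributed.

### Notation

The letter $K$ denotes positive constants that depend only on $L$ and may change between occurrences. The constants implicit in $O(\cdot)$ and $\asymp$ are of the same kind. We write $Y=O_1(a)$ if $\mathbb E|Y|\le Ka$. The Euclidean norm is $|\cdot|$ and the operator norm is $\|\cdot\|$.

The degree of $i$ is $d_i$, and $j\sim i$ means $ij\in E$. Sums over $E$ count each edge once. We put $(\nabla z)_{ij}=z_i-z_j$. The matrix $\mathbf S$ has entries $\sinh y_{ij}$ on the edges and zeros elsewhere.

### Symmetric representation

For $z\in\mathbb R^n$, define the symmetric matrix

$$\mathbf C(z)_{ij}=\begin{cases}\cosh(y_{ij}-z_i+z_j),&ij\in E,\\ 1,&\text{otherwise},\end{cases}$$

and let $\mathbf C=\mathbf C(0)$. The first lemma combines Harker's derivative of the Perron root [12] with the classical variational treatment of that root by diagonal scaling (cf. [10]).

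**Lemma 1.** Let $u,v$ be positive right and left Perron vectors of an optimal completion, with $\sum u_iv_i=1$. Put $p_i=\sqrt{u_iv_i}$ and $\zeta_i=\frac12\log(u_i/v_i)$. Then, for all $z$:

(i) $\lambda^*\le\lambda(\mathbf C(z))$;

(ii) $\mathbf C(\zeta)p=\lambda^*p$, and hence $\lambda^*\ge x^T\mathbf C(\zeta)x$ for every unit vector $x$;

(iii) $p^T\mathbf C(z)p\ge\lambda^*+\sum_Ep_ip_j\,(\nabla(z-\zeta))_{ij}^2$.

*Proof.* Fill each missing entry with $e^{z_i-z_j}$. The result is diagonally similar to a positive matrix whose symmetric part is $\mathbf C(z)$. Evaluating the quadratic form at the unit Perron vector of this positive matrix proves (i).

For the optimal completion put $N_{ij}=\hat a_{ij}e^{\zeta_j-\zeta_i}$. Then $p$ is both a right and a left Perron vector of $\mathbf N$. The derivative of the Perron root with respect to the logarithm of a missing entry is $p_ip_j(N_{ij}-N_{ji})$. It vanishes, so $N_{ij}=1$ at the missing positions. Thus the symmetric part of $\mathbf N$ is $\mathbf C(\zeta)$, which gives (ii).

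The equation $(\mathbf N-\mathbf N^T)p=0$ says that $\zeta$ is a stationary point of $z\mapsto p^T\mathbf C(z)p$. Now (iii) follows from $\cosh''\ge1$. ∎

By (ii) and (iii), neither $p$ nor the differences of $\zeta$ within a component of $G$ depend on which optimal completion is used.

**Lemma 2.** Let $\mathbf M$ be symmetric with entries at least 1. Let $x$ be its positive unit Perron vector, and let $\gamma$ be the difference of its two largest eigenvalues. Let $\Delta$ be symmetric.

(i) We have $\gamma\ge(\max_i x_i)^{-2}$. If the entries of $\mathbf M$ are at most $K$, then $\lambda(\mathbf M)\asymp n$, $x_i\asymp n^{-1/2}$ and $\gamma\ge n/K$.

(ii) We have
$$\lambda(\mathbf M+\Delta)\le\lambda(\mathbf M)+x^T\Delta x+2|\Delta x|^2/\gamma+128\|\Delta\|^4/\gamma^3,$$
where the left side denotes the largest eigenvalue. The last term may be omitted if $\|\Delta\|\le\gamma/4$.

(iii) Every nonnegative unit vector $x'$ satisfies $\lambda(\mathbf M)-x'^T\mathbf Mx'\ge\frac\gamma2|x'-x|^2$. If $\mathbf M+\Delta$ is positive with unit Perron vector $x'$, then $|x'-x|\le4\|\Delta\|/\gamma$.

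*Proof.* For $f\perp x$,
$$\lambda(\mathbf M)|f|^2-f^T\mathbf Mf=\frac12\sum_{i,j}M_{ij}x_ix_j\Big(\frac{f_i}{x_i}-\frac{f_j}{x_j}\Big)^2\ge\frac{|f|^2}{(\max_i x_i)^2}.$$
If the entries are bounded, the eigenvector equation bounds the ratios $x_i/x_j$. This proves (i).

At a unit vector $ax+f$ with $f\perp x$, the quadratic form of $\mathbf M+\Delta$ is at most
$$\lambda(\mathbf M)+x^T\Delta x+2|f||\Delta x|-(\gamma-2\|\Delta\|)|f|^2.$$
This gives (ii) when $\|\Delta\|\le\gamma/4$. Otherwise use $2\|\Delta\|\le128\|\Delta\|^4/\gamma^3$.

If $x'=ax+f$ with $a\ge0$, then $|x'-x|^2\le2|f|^2$, which gives the first part of (iii). For the second part,
$$\lambda(\mathbf M)-x'^T\mathbf Mx'\le x'^T\Delta x'-x^T\Delta x\le2\|\Delta\||x'-x|.\qquad∎$$

We also use a standard consequence of [17, Theorem 4.4.5]. If $\mathbf W$ is symmetric or antisymmetric, has zero diagonal, and has independent centered entries bounded by $K$ above the diagonal, then

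$$\mathbb E\|\mathbf W\|^4\le Kn^2.\tag{6}$$

## III. RESULTS

### The level of inconsistency

Let $\rho=\rho(G)$ and $q$ be the Perron eigenvalue and the positive unit Perron vector of $\mathbf M=\mathbf J+\kappa\mathbf B$. For connected $G$ with $n\ge2$, put

$$h=\frac1n\sum_i\frac1{d_i},\qquad \beta=\frac\tau\rho\sum_id_iq_i^2-\frac\nu\mu\sum_iq_i\,\frac{\sum_{j\sim i}q_j^2}{\sum_{j\sim i}q_j}.$$

Note that $1/n\le h\le1$ and $|\beta|\le K$.

**Theorem 1.** In the fixed model, every connected graph satisfies

$$\lambda^*=\rho+\beta+2\sum_Eq_iq_j(\cosh y_{ij}-\mu)+O_1(\sqrt h).\tag{7}$$

In particular,

$$RI(G)=\frac{\rho-n+\beta}{n-1}+O\Big(\frac{\sqrt h}n\Big).\tag{8}$$

For a fixed error law with $\tau>0$, along any sequence of connected graphs with $h=o(m/n^2)$,
$$\frac{\lambda^*-\rho-\beta}{\big(4\tau\sum_Eq_i^2q_j^2\big)^{1/2}}$$
converges in distribution to the standard normal law. If the weights are equal, all these statements also hold when the missing entries are restricted to $[1/9,9]$, as in [2,3].

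*Proof.* Let $\lambda=\lambda(\mathbf C)$, and let $x$ be the unit Perron vector of $\mathbf C$. The entries of $x$ and $q$ are all of order $n^{-1/2}$. We first expand $\lambda$, and then compute $\lambda-\lambda^*$.

*Step 1: expansion of $\lambda$.* This step follows the idea of Füredi and Komlós [11]. Put $\mathbf W=\mathbf C-\mathbf M$ and $g=\mathbf Wq$. Write $x=aq+f$ with $f\perp q$. Then $a\ge1/K$, $|\lambda-\rho|\le\|\mathbf W\|$, and $|f|\le|x-q|\le K\|\mathbf W\|/n$. Multiplying $\lambda x=\mathbf Mx+\mathbf Wx$ by $q^T$ and by $g^T$ gives

$$\lambda-\rho=q^Tg+\frac{g^Tf}a,\qquad \lambda\,\frac{g^Tf}a=|g|^2+(\rho-\lambda)q^Tg+\frac{(\mathbf Mg)^Tf+g^T\mathbf Wf}a.$$

Independence gives $\mathbb E(q^Tg)^2\le K$, $\mathbb Eg_i^2\le K$ and $\mathbb E|\mathbf Mg|^2\le Kn^2$. By (6), all the terms following $|g|^2$ are $O_1(\sqrt n)$.

The mean of $|g|^2$ is $\tau\sum d_iq_i^2$. Resampling $y_{ij}$ changes $|g|^2$ by at most $Kn^{-1/2}(1+|g_i|+|g_j|)$, so its variance is $O(n)$ by the Efron–Stein inequality. Therefore

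$$\lambda=\rho+q^T\mathbf Wq+\frac\tau\rho\sum_id_iq_i^2+O_1(n^{-1/2}).\tag{9}$$

The identity $\lambda(x-q)=\mathbf C(x-q)+g+(\rho-\lambda)q$ also gives

$$\mathbb E|x_i-q_i|\le K/n\quad\text{for every }i.\tag{10}$$

*Step 2: a nearly optimal completion.* In this step, condition on all $|y_{ij}|$. This fixes $\mathbf C$ and $x$, and leaves the signs independent and uniform. Define

$$k_{ij}=x_ix_j\cosh y_{ij}\asymp\frac1n,\qquad D_i=\sum_{j\sim i}k_{ij},\qquad \theta_{ij}=\tanh y_{ij},$$

$$z_i=\frac1{D_i}\sum_{j\sim i}k_{ij}\theta_{ij},\qquad \psi=\nabla z.$$

Then $|z_i|\le1$ and $\mathbb Ez_i^4\le K/d_i^2$. Consequently,

$$\mathbb E z_i^2z_j^2\le\frac K{d_id_j},\qquad \frac1n\sum_E|\psi_{ij}|^3=O_1(\sqrt h),\qquad \frac1n\sum_E\psi_{ij}^4=O_1(h).\tag{11}$$

Give antisymmetric edge functions the inner product $\langle f,f'\rangle=\sum_Ek_{ij}f_{ij}f'_{ij}$, with norm $|\cdot|_k$. Let $\Pi$ be the orthogonal projection onto the gradients, and let $D=\operatorname{diag}(D_i)$. We have $\psi=T\theta$, where $T=\nabla D^{-1}\nabla^*$ is self-adjoint and has the same range as $\Pi$.

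The nonzero eigenvalues of $T$ are those of $D^{-1}\nabla^*\nabla=I-P$, where $P$ is the stochastic matrix with entries $k_{ij}/D_i$ on the edges. Hence $\operatorname{tr}T^2\le4n$ and

$$\operatorname{tr}(T-\Pi)^2\le\operatorname{tr}P^2\le K\sum_E\frac1{d_id_j}\le Knh.$$

The $\theta_{ij}$ are independent and centered, and $k_{ij}\theta_{ij}^2\le K/n$. It follows that

$$\mathbb E|\psi|_k^2\le K,\qquad \mathbb E|\psi-\Pi\theta|_k^2\le Kh.\tag{12}$$

Let $\varphi(z')=x^T\mathbf C(z')x$ and $Q=\langle\theta,T\theta\rangle=\sum_iD_iz_i^2$. Taylor's formula, (11) and (12) give

$$\begin{aligned}\varphi(z)&=\lambda-2\langle\theta,\psi\rangle+|\psi|_k^2+O_1(\sqrt h)\\&=\lambda-Q+\langle\psi,\psi-\Pi\theta\rangle+O_1(\sqrt h)=\lambda-Q+O_1(\sqrt h).\end{aligned}\tag{13}$$

We show that $\lambda^*=\varphi(z)+O_1(h)$. For the lower bound, write
$$x_ix_j\sinh(y_{ij}-\psi_{ij})=k_{ij}(\theta_{ij}-\psi_{ij}+\epsilon_{ij}),\qquad |\epsilon_{ij}|\le K\psi_{ij}^2.$$
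Since $\cosh''\ge1$, every $b\in\mathbb R^n$ satisfies

$$\begin{aligned}\varphi(z+b)&\ge\varphi(z)-2\langle\Pi\theta-\psi+\epsilon,\nabla b\rangle+|\nabla b|_k^2/K\\&\ge\varphi(z)-K|\Pi\theta-\psi+\epsilon|_k^2.\end{aligned}$$

By Lemma 1(ii), (11) and (12), we obtain $\lambda^*\ge\varphi(\zeta)\ge\varphi(z)-O_1(h)$.

For the upper bound, put $\Delta=\mathbf C(z)-\mathbf C$. On the edges, $\Delta_{ij}=-S_{ij}\psi_{ij}+O(\psi_{ij}^2)$. Since $(\mathbf Sx)_i=D_iz_i/x_i$,

$$|(\Delta x)_i|\le\frac K{\sqrt n}\Big(d_iz_i^2+\sum_{j\sim i}z_j^2\Big)+\Big|\sum_jS_{ij}x_jz_j\Big|.$$

By (6) and (11),

$$|\Delta x|^2\le\frac Kn\Big(\sum_id_i^2z_i^4+|z|^2\sum_id_iz_i^2+\|\mathbf S\|^2|z|^2\Big)=O_1(nh).$$

Also $\|\Delta\|^4\le K(\sum_i d_iz_i^2)^2=O_1(n^2)$. Lemmas 1(i) and 2(ii) now give $\lambda^*\le\lambda(\mathbf C(z))\le\varphi(z)+O_1(h)$. Together with (13), this proves

$$\lambda^*=\lambda-Q+O_1(\sqrt h).\tag{14}$$

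The completion used for the upper bound has missing entries $e^{z_i-z_j}\in[e^{-2},e^2]\subset[1/9,9]$. Thus (14) holds for the restricted minimum too.

*Step 3: evaluation of $Q$.* Given the $|y_{ij}|$, the variable $Q$ is a quadratic form in independent signs. Its conditional variance is at most $Kn^{-2}\operatorname{tr}T^2\le K/n$. Its conditional mean is

$$\sum_ix_i\,\frac{\sum_{j\sim i}x_j^2\sinh^2y_{ij}}{\sum_{j\sim i}x_j\cosh y_{ij}}.$$

Now remove the conditioning. Replacing $x$ by $q$ changes the $i$-th term by at most
$$Kn^{-1/2}\Big(|x_i-q_i|+\frac1{d_i}\sum_{j\sim i}|x_j-q_j|\Big),$$
which is $O_1(n^{-3/2})$ by (10). The numerator and denominator are then sums of $d_i$ independent terms. Replacing them by their means changes the $i$-th term by $O_1(n^{-1}d_i^{-1/2})$. Hence

$$Q=\frac\nu\mu\sum_iq_i\frac{\sum_{j\sim i}q_j^2}{\sum_{j\sim i}q_j}+O_1(\sqrt h).$$

With (9) and (14), this proves (7). Taking expectations gives (8).

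Finally, the sum in (7) has independent centered terms of size $O(1/n)$ and variance of order $\tau m/n^2$. If $h=o(m/n^2)$, then $m\to\infty$ and the remainder is negligible compared with the standard deviation. Lindeberg's theorem gives the normal limit. ∎

**Corollary 1.** Fix the error law. Along any sequence of connected graphs with $m/n\to\infty$, we have $RI(G)\sim(\rho-n)/n$ and

$$1-o(1)\le\frac{RI(G)}{RI_{\rm lin}(n,m)}\le\frac{1+\mu}2+o(1).$$

There are sequences $G',G''$ of connected graphs with the same $n$ and $m$ that attain the lower and the upper bound, respectively. The spectral radius of $G'$ is $\sqrt2+o(1)$ times that of $G''$.

*Proof.* The all-ones test vector and the inequality $\rho^2\le\operatorname{tr}\mathbf M^2$ give

$$2\kappa m/n\le\rho-n\le(\mu^2-1)m/n.$$

By (8), $RI(G)\sim(\rho-n)/n$ and $RI_{\rm lin}\sim2\kappa m/n^2$. The bounds follow.

Let $G''=K_{k,n-k}$, where $k\to\infty$ and $k=o(n)$. Its spectral radius is $\sqrt m$. The test vector equal to $\mu$ on the smaller side and to 1 on the other gives $\rho-n\ge(1-o(1))(\mu^2-1)k$. So $G''$ attains the upper bound.

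Let $s$ be the largest integer with $\binom s2+n-s\le m$. Then $s\sim\sqrt{2m}=o(n)$. For a clique of order $s$ with $n-s$ isolated vertices, the eigenvector equation gives $q_i\sim n^{-1/2}$ uniformly. Hence
$$\rho-n\le\kappa q^T\mathbf Bq\sim2\kappa m/n.$$
Obtain $G'$ by adding $O(n)$ edges so that the graph becomes connected and has $m$ edges. By Lemma 2(i), this increases $\rho$ by $O(1)$. So $G'$ attains the lower bound, and its spectral radius lies between $s-1$ and $\sqrt{2m}$. ∎

For Saaty's scale, $(1+\mu)/2\approx1.877$. Note that $G'$ has asymptotically the largest spectral radius possible for $m$ edges, and the smallest possible random index.

**Example.** For a connected $d$-regular graph, (8) reads

$$RI(G)=\frac1{n-1}\Big(\kappa d-\frac\nu\mu+\frac{\tau d}{n+\kappa d}+O(d^{-1/2})\Big).$$

For complete graphs, dropping the error term gives the following values. No parameter is fitted.

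| $n$ | 6 | 7 | 8 | 9 | 10 |
|---|---|---|---|---|---|
| Formula | 1.270 | 1.352 | 1.410 | 1.453 | 1.487 |
| Simulation [2, Table 1] | 1.249 | 1.341 | 1.404 | 1.451 | 1.486 |

The error term matters at low degrees. For $K_{3,3}$ the formula gives $0.549$, while the simulation in [3] gives $0.473$.

### The increase of inconsistency

Consider the adaptive model. Let $G_t$ and $\lambda_t$ be the graph and the optimum (1) after $t$ answers, so that $\lambda_0=n$. Let $\lambda_t(y)$ be the optimum that would result if the $t$-th error were $y$. With $p$ computed from the first $t-1$ answers, define

$$Z_t(y)=\frac{\lambda_t(y)-\lambda_{t-1}}{2p_{i_t}p_{j_t}},\qquad e_t=\sup_{|y|\le L}\big|Z_t(y)-(\cosh y-1)\big|.$$

The normalized jump $Z_t(y_t)$ is computed from the answers alone. If $e_t$ is small, it reveals $|y_t|$, whichever admissible answer is given at step $t$.

**Theorem 2.** Let $n\le m\le\binom n2$. For every questioning rule and all errors satisfying (5),

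$$\mathbb E\,\frac1m\sum_{t=1}^m\min(1,e_t)^2\le K\Big(\frac nm\Big)^{1/5}.\tag{15}$$

Suppose in addition that each $y_t$ is independent of $\mathcal F_{t-1}$ and has the law of the fixed model. Then, with probability at least $1-2e^{-n}$,

$$\max_{t\le m}|\lambda_t-\rho(G_t)|\le K\sqrt{m/n}.\tag{16}$$

*Proof.* A subscript $t$ on $E$, $\mathbf C$ or $\mathbf S$ refers to the first $t$ answers. The Frobenius norm shows that $\lambda_t$ and $\rho(G_t)$ lie in $[n,n+Km/n]$. Both claims are therefore trivial when $m/n$ is bounded. We assume that $m/n$, and hence $n$, exceeds a large constant depending on $L$. Put

$$\delta=(n/m)^{1/5},\qquad \ell=\log(m/n),\qquad \mathcal E_t(z)=\sum_{E_t}(z_i-z_j)^2.$$

We shall compare $\lambda_t$ with its upper bound $\lambda(\mathbf C_t)$. A poor prediction of the next ratio makes $\lambda_t$ grow faster on average than this bound, so poor predictions must be rare. The difficulty is that the two eigenvalues weight the new answer by different Perron vectors. Steps 2 and 3 control this difference.

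*Step 1: uniform estimates.* Let $R_t$ be the effective resistance between $i_t$ and $j_t$ in $G_{t-1}$. Thus $1/R_t$ is the minimum of $\mathcal E_{t-1}(z)$ subject to $z_{i_t}-z_{j_t}=1$. Put $r_t=R_t/(1+R_t)$, with $r_t=1$ if $R_t=\infty$.

There are fewer than $n$ steps with $R_t=\infty$, and they preserve the number of maximal spanning forests. Every other step multiplies this number by $1+R_t$, by the matrix-tree theorem. The final number is at most $(em/n)^n$. Since $r_t\le\log(1+R_t)$,

$$\sum_{t\le m}r_t\le3n\ell.\tag{17}$$

We claim that each of the following holds with probability at least $1-e^{-n}$.

(A) For all $t\le m$, $X\in[0,1]^n$ and $z\in\mathbb R^n$,
$$\Big|\sum_{E_t}X_iX_j(z_i-z_j)\sinh y_{ij}\Big|\le K\sqrt{n\ell\,\mathcal E_t(z)}.$$

(B) For every $X\in[0,1]^n$, at most $K\delta^{-2}$ vertices $i$ satisfy $\max_{t\le m}|(\mathbf S_tX)_i|>\delta n$.

For (A) we use a self-normalization argument from adaptive regression [1,14]. The sum is affine in each $X_i$, so it suffices to treat $X\in\{0,1\}^n$. Fix such an $X$, and put

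$$f_t=X_{i_t}X_{j_t}\frac{\sinh y_t}{\sinh L},\qquad V_t=\max_z\Big\{2\sum_{s\le t}f_s(z_{i_s}-z_{j_s})-\mathcal E_t(z)\Big\}.$$

If $R_t=\infty$, then $V_t-V_{t-1}=f_t^2\le r_t$. Otherwise, let $a$ be the value of $z_{i_t}-z_{j_t}$ at a maximizer for $V_{t-1}$. Then

$$V_t-V_{t-1}=\max_b\Big\{2f_tb-b^2-\frac{(b-a)^2}{R_t}\Big\}=f_t^2r_t+\frac{2f_ta-a^2}{1+R_t}.$$

By (5) and Hoeffding's lemma, $\exp\big(\frac12(V_t-\sum_{s\le t}r_s)\big)$ is a supermartingale. The maximal inequality and (17) give $\max_tV_t\le3n\ell+4n$, except with probability $e^{-2n}$. Scaling $z$ shows that $\big(\sum_{s\le t}f_s(z_{i_s}-z_{j_s})\big)^2\le V_t\mathcal E_t(z)$. A union bound over $X$ proves (A).

For (B), let $k=\lceil24\delta^{-2}\sinh^2L\rceil=O(n^{2/5})$. Fix $X\in\{0,1\}^n$, a set $I$ of $k$ vertices, and a time $t(i)$ and a sign for each $i\in I$. The sum $\sum_{i\in I}\pm(\mathbf S_{t(i)}X)_i$ has the form $\sum_tg_t\sinh y_t$. The coefficients $g_t$ are predictable and bounded by 2, and at most $kn$ of them are nonzero. By the Azuma–Hoeffding bound, the sum exceeds $k\delta n$ with probability at most

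$$\exp\big(-k\delta^2n/(8\sinh^2L)\big)\le e^{-3n}.$$

There are at most $2^n(2nm)^k\le e^{2n}$ choices. A union bound and linearity in $X$ prove (B).

*Step 2: the optimizer at a given time.* Call $t$ *good* if the inequality in (A) holds at time $t$ for all $X$ and $z$. This event belongs to $\mathcal F_t$. Let $x=x^{(t)}$ be the unit Perron vector of $\mathbf C_t$, and let $p,\zeta$ be given by Lemma 1 at time $t$.

We have $\cosh(y-b)\ge\cosh y-b\sinh y+b^2/2$. So at a good time,

$$\lambda(\mathbf C_t)\ge\lambda_t\ge x^T\mathbf C_t(\zeta)x\ge\lambda(\mathbf C_t)-\frac Kn\sqrt{n\ell\,\mathcal E_t(\zeta)}+\frac{\mathcal E_t(\zeta)}{Kn}.$$

Hence

$$\mathcal E_t(\zeta)\le Kn\ell,\qquad 0\le\lambda(\mathbf C_t)-\lambda_t\le K\ell.\tag{18}$$

Lemma 1(iii) gives $p^T\mathbf C_tp\ge\lambda_t$. Lemma 2(iii) therefore gives $|p-x|^2\le K\ell/n$. In particular, $\sum_jp_j\ge\sqrt n/K$. Since $\lambda_tp_i\ge\sum_jp_j$, we conclude that

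$$\sum_j|p_j-x_j|\le K\sqrt\ell,\qquad \frac1{K\sqrt n}\le p_i\le K\sqrt{\frac\ell n}.\tag{19}$$

*Step 3: the Perron vectors at the questioned vertices.* Put $\alpha_t(i)=\sqrt n\max(x_i-p_i,0)$, with both vectors taken at time $t$. We always have $\alpha_t(i)\le K$. We claim that (A) and (B) imply

$$\sum_{t\le m}\big(\alpha_{t-1}(i_t)+\alpha_{t-1}(j_t)\big)\le K\delta m.\tag{20}$$

Let $\chi(b)=\max(-1,\min(1,b))$. Then

$$\cosh(y-b)\ge\cosh y-\chi(b)\sinh y.$$

Indeed, if $|b|>1$ and $by>0$, the right side is $e^{-|y|}\le1$. The other cases follow from convexity.

Apply this inequality in $\lambda(\mathbf C_t)p_i\ge\lambda_tp_i=(\mathbf C_t(\zeta)p)_i$. On the right side, replace $p$ by $x$ at a cost of $K\sqrt\ell$, using (19). We obtain

$$\alpha_t(i)\le K\sqrt{\ell/n}+n^{-1/2}\Big|\sum_{j\sim i}\chi(\zeta_i-\zeta_j)\,x_j\sinh y_{ij}\Big|.$$

Let $U_t(i)=\sum_{j,j'\sim i}|\zeta_j-\zeta_{j'}|$, with neighbors and degrees taken in $G_t$. If $d_i>0$, some neighbor $j'$ satisfies $\sum_{j\sim i}|\zeta_j-\zeta_{j'}|\le U_t(i)/d_i$. For this neighbor,

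$$\sum_{j\sim i}|\chi(\zeta_i-\zeta_j)-\chi(\zeta_i-\zeta_{j'})|\le\min\big(2d_i,\,U_t(i)/d_i\big)\le\sqrt{2U_t(i)}.$$

Therefore, for every vertex,

$$\alpha_t(i)\le K\sqrt{\ell/n}+\frac{|(\mathbf S_tx^{(t)})_i|}{\sqrt n}+\frac{K\sqrt{U_t(i)}}n.\tag{21}$$

We sum the three terms over the $2m$ endpoints occurring in (20). The first term is at most $K\delta$.

For the second term, divide time into at most $2\delta^{-2}$ blocks of at most $\lceil\delta^2n^2\rceil$ consecutive steps. If $t$ lies in a block starting at $s$, the Frobenius norm gives $\|\mathbf C_t-\mathbf C_s\|\le K\delta n$. Thus $|x^{(t)}-x^{(s)}|\le K\delta$ by Lemma 2(iii).

Apply (B) to $x^{(s)}/\max_jx^{(s)}_j$ for each block. Outside a set of $K\delta^{-4}$ vertices, the second term of (21) is at most $K\delta$ at all times. The exceptional vertices occur in at most $K\delta^{-4}n=K\delta m$ questions, and the term is always at most $K$. Its total is therefore at most $K\delta m$.

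For the third term, let $c_t(j,j')$ count the common neighbors of distinct vertices $j,j'$ in $G_t$. Put

$$H_t(i)=\sum_{j,j'\sim i,\ j\ne j'}\frac1{c_t(j,j')}.$$

Summing over paths of length two and using (18),
$$\sum_{j\ne j'}c_t(j,j')(\zeta_j-\zeta_{j'})^2\le8n\,\mathcal E_t(\zeta)\le Kn^2\ell.$$
By the Cauchy–Schwarz inequality, $U_t(i)^2\le Kn^2\ell\,H_t(i)$.

If $i$ is the $a$-th vertex to become a common neighbor of $j$ and $j'$, then this pair never contributes more than $1/a$ to $H_t(i)$. Moreover, $\sum_{j\ne j'}c_m(j,j')\le2mn$. Jensen's inequality gives

$$\sum_i\max_{t\le m}H_t(i)\le2\sum_{j\ne j'}\log\big(1+c_m(j,j')\big)\le Kn^2\ell.$$

Each vertex occurs in fewer than $n$ questions. So the sum of $U^2/n^4$ over the $2m$ endpoints is at most $Kn\ell^2$. By Hölder's inequality, the third terms of (21) total at most $Km^{3/4}(n\ell^2)^{1/4}\le K\delta m$. This proves (20).

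*Step 4: a single jump.* Suppose that $t-1$ is good. Write $(i,j)=(i_t,j_t)$, and take $x,p,\zeta$ at time $t-1$. Let $\xi_t=\zeta_i-\zeta_j$ if $R_t<\infty$, and $\xi_t=0$ otherwise. Introduce the bounded Lipschitz function

$$F(b)=\cosh\big(\min(|b|,3L+1)\big)-1.$$

If $R_t<\infty$, apply Lemma 1(ii) to the new matrix with test vector $p$. Lemma 1(iii) for the old matrix and (19) give

$$\lambda_t(y)-\lambda_{t-1}\ge\min_b\Big\{\frac{b^2}{KnR_t}+2p_ip_jF(y-\xi_t-b)\Big\}.$$

It follows that $Z_t(y)\ge F(y-\xi_t)-Knp_ip_jR_t$. Since $Z_t\ge0$ and $F$ is bounded, we obtain, for all values of $R_t$,

$$Z_t(y)\ge F(y-\xi_t)-K\ell r_t.\tag{22}$$

Suppose next that $R_t<\infty$, $|\xi_t|\le1$ and $|y|\le L$. The new answer increases two entries of $\mathbf C_{t-1}(\zeta)$ by $F(y-\xi_t)\le K$. By Lemma 2(i) and (19), the spectral gap of $\mathbf C_{t-1}(\zeta)$ is at least $n/(K\ell)$. Lemmas 1(i) and 2(ii) yield

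$$Z_t(y)\le F(y-\xi_t)+K\ell^2/n.$$

Combining the two bounds gives

$$\min(1,e_t)^2\le K\big(\min(1,\xi_t^2)+\ell r_t+\ell^2/n\big).\tag{23}$$

This inequality is trivial if $R_t=\infty$ or $|\xi_t|>1$. So it holds whenever $t-1$ is good.

*Step 5: summation.* Let $\Gamma_t=\lambda(\mathbf C_t)-\lambda_t$. Then $\Gamma_0=0$ and $\Gamma_t\ge0$. Lemma 2 gives, at every step,

$$\lambda(\mathbf C_t)-\lambda(\mathbf C_{t-1})\le2x_ix_j(\cosh y_t-1)+K/n^2.$$

In particular, $\Gamma_t-\Gamma_{t-1}\le K/n$ always.

Put $b_t=\alpha_{t-1}(i)+\alpha_{t-1}(j)+\ell r_t+1/n$. If $t-1$ is good, (22) gives

$$\lambda_t-\lambda_{t-1}\ge2\min(p_i,x_i)\min(p_j,x_j)\,Z_t(y_t)\ge2x_ix_jF(y_t-\xi_t)-Kb_t/n.$$

Furthermore,

$$\mathbb E\big[F(y_t-\xi_t)-(\cosh y_t-1)\mid\mathcal F_{t-1}\big]\ge\tfrac12\min(1,\xi_t^2).$$

Indeed, if $|\xi_t|\le2L+1$, the left side equals $(\cosh\xi_t-1)\,\mathbb E[\cosh y_t\mid\mathcal F_{t-1}]$ by (5). Otherwise it is at least $\cosh(L+1)-\cosh L>1/2$. Thus, if $t-1$ is good,

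$$n\,\mathbb E[\Gamma_t-\Gamma_{t-1}\mid\mathcal F_{t-1}]\le-\min(1,\xi_t^2)/K+Kb_t.$$

Sum over $t$ and use $\mathbb E\Gamma_m\ge0$. By (17), (20) and the probabilities of (A) and (B),

$$\mathbb E\sum_{t\le m:\ t-1\text{ good}}\min(1,\xi_t^2)\le K\big(\delta m+n\ell^2+m/n+me^{-n}\big)\le K\delta m.$$

The expected number of times that are not good is at most $me^{-n}$. Summing (23) now proves (15).

*Step 6: the level.* Assume the additional hypothesis, and put $\mathbf W_t=\mathbf C_t-\mathbf J-\kappa\mathbf B_t$, where $\mathbf B_t$ is the adjacency matrix of $G_t$. The difference $\lambda(\mathbf C_t)-\rho(G_t)$ lies between the values of the quadratic form of $\mathbf W_t$ at the two Perron vectors. By Lemma 2(i), its absolute value is at most

$$\frac Kn\max_{X\in\{0,1\}^n}\Big|\sum_{s\le t}X_{i_s}X_{j_s}(\cosh y_s-\mu)\Big|.$$

By the maximal Azuma–Hoeffding inequality and a union bound, this is at most $K\sqrt{m/n}$ for all $t\le m$, except with probability $e^{-n}$. Together with (A) and (18), this proves (16). ∎

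**Corollary 2.** Assume (5), let $m\ge n$, and fix $1\le s_1<s<s_2\le e^L$. Call a step *reliable* if rule (3) would flag every answer with $s_2\le e^{|y|}\le e^L$, and no answer with $e^{|y|}\le s_1$. For every questioning rule, the expected fraction of unreliable steps among the first $m$ is at most $K'(n/m)^{1/5}$. Here $K'$ depends only on $L,s_1,s,s_2$.

*Proof.* Rule (3) is the inequality $Z_t(y)>\cosh(\log s)-1$. A step is therefore reliable if $e_t$ is smaller than both $\cosh(\log s_2)-\cosh(\log s)$ and $\cosh(\log s)-\cosh(\log s_1)$. Apply Markov's inequality to (15). ∎

**Remark.** The condition $m/n\to\infty$ cannot be weakened for connected patterns. If a question joins two components, shift $\zeta$ on one of them to fit the answer exactly. Lemma 1(i) then shows that the jump is zero for every answer. If $G_m$ is connected, there are $n-1$ such steps. Each is unreliable and has $e_t=\cosh L-1$. So, for questioning rules that make $G_m$ connected, the left side of (15) tends to zero if and only if $m/n\to\infty$.

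## IV. DISCUSSION

The random index in (8) requires one eigenpair of a symmetric matrix, in place of an optimization for every simulated matrix. Rule (3) requires only the Perron vectors of the completion that has already been computed. The constants in the error terms have not been made explicit, so the theorems give no numerical guarantee for small matrices. Three questions remain.

1. What is the random index at bounded average degree? There the error in (8) has the same order as the main term. This case includes regular patterns of fixed degree and the pattern of the best–worst method.

2. How many steps can be unreliable? When the whole matrix is filled in, the expected number is at least $n-1$ and, by Corollary 2, at most a constant times $n^{9/5}$. We do not expect the upper bound to be sharp.

3. What happens when the decision maker revises flagged answers? Theorem 2 applies as long as the retained answers satisfy (5). A revision drawn toward the value predicted by the software may violate this condition, and needs a separate model.

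## V. CONCLUSION

For bounded errors and $m/n\to\infty$, both thresholds asked for in [6] have explicit asymptotic forms. With independent, identically distributed symmetric errors on a connected graph, the expected level of inconsistency is governed by the largest eigenvalue of $\mathbf J+\kappa\mathbf B$. This parameter can order two patterns oppositely to their spectral radii.

With conditionally balanced errors, the increase of the optimal eigenvalue, divided by $2\sqrt{u_iv_iu_jv_j}$, measures the error of the last answer at all but a vanishing expected fraction of the steps. This holds however the questions are chosen.
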